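# RIGIDITY OF CONVEX-CONCAVE FUNCTIONS WITH RESPECT TO A CONE DEPENDING ON TWO PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duca and Duca studied saddle points of vector functions that are convex-concave with respect to a cone $C(x,y)$ depending on both strategies. We ask how far such a cone can move. Our functions take values in $\mathbb R^d$ and are differentiable in each argument, and our cones have aperture at most $\theta<\pi$. On a product of intervals, the cone can turn infinitely often in one parameter. However, if all rows and all columns turn by a fixed amount across every strip of a sufficiently large finite grid, then every convex-concave function is biaffine. On a product of two whole normed spaces, and for $\theta<\pi/2$, a convex-concave function that is affine in neither argument exists if and only if all the cones share a ray. This fails for $\theta=\pi/2$. For $\theta<\pi/2$, such a function has a parameterized saddle point on every product of nonempty compact convex sets. Both rigidity theorems are false for functions that are convex in each argument.

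*2020 Mathematics Subject Classification.* Primary 90C29; Secondary 26B25, 49J35.

*Key words and phrases.* Parameterized saddle point, moving cone, convex-concave function, rigidity.

## 1. Introduction

Let $A$ and $B$ be nonempty sets. A saddle point of $F:A\times B\to\mathbb R$ is a pair $(x^0,y^0)\in A\times B$ satisfying
$$F(x^0,y)\le F(x^0,y^0)\le F(x,y^0),\quad\text{for all }(x,y)\in A\times B.$$
From J. von Neumann [10] to M. Sion [11], the basic existence theorems ask for some form of convexity in $x$ and of concavity in $y$.

For vector functions, the inequalities are replaced by a cone order. K. R. Kazmi and S. Khan [7] treated cone saddle points through variational inequalities, and K. Kimura and T. Tanaka [8] let the cone depend on one parameter. D. I. Duca and E. Duca [5] let it depend on both strategies and defined convexity-concavity with respect to such a cone. They evaluate the cone at the competing strategy, as in the nondominated solutions of P. L. Yu [12]; see also G. Eichfelder [6].

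Convexity with respect to a moving cone, for functions of one argument, also appears in the work of J. Y. Bello Cruz and G. Bouza Allende [1]. The closest rigidity result known to us is in [2]: for a related notion of convexity, a convex epigraph forces the cone to be constant on the range of the function. In scalarization theory, a vector common to all the cones is often assumed, as in G. Y. Chen and X. Q. Yang [3].

In this paper we ask whether the definition of [5] really allows the cone to move in both parameters. We give two answers, for $\mathbb R^d$-valued functions differentiable in each argument and for cones of aperture at most $\theta<\pi$.

Theorem 4.1 shows that finitely many turns in both parameters, arranged on a grid, leave only the biaffine functions. Theorem 4.3 shows that on whole spaces, for $\theta<\pi/2$ and functions affine in neither argument, a common vector is a consequence of convexity-concavity. Neither theorem assumes any continuity of the cone. Both fail when concavity in $y$ is replaced by convexity, so they cannot be obtained by examining each row and column separately. The second gives an existence theorem for saddle points. We also show that the existence theorem [5, Theorem 4.6] does not hold as stated.

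Section 2 formulates the problem and Section 3 contains the lemmas. Section 4 proves the theorems, each followed by examples showing its limits.

## 2. Problem formulation

Throughout, $X$ and $Y$ are nonzero real normed spaces, $U\subseteq X$ and $V\subseteq Y$ are nonempty open convex sets, and $Z=\mathbb R^d$ has the Euclidean norm $|\cdot|$. Unless stated otherwise, a *cone* is a closed convex cone in $Z$.

**Definition 2.1** ([5]). Let $K$ assign a cone to each point of $U$. A function $f:U\to Z$ is *convex with respect to $K$* if
$$(1-t)f(x)+tf(x')-f((1-t)x+tx')\in K((1-t)x+tx')$$
for all $x,x'\in U$ and $t\in[0,1]$.

Let $C$ assign a cone to each point of $U\times V$. A function $F:U\times V\to Z$ is *convex-concave with respect to $C$* if, for all $x$ and $y$, the function $F(\cdot,y)$ is convex with respect to $C(\cdot,y)$ and $-F(x,\cdot)$ is convex with respect to $C(x,\cdot)$.

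We call $F$ *differentiable* if it is Fréchet differentiable in each argument separately. It is *affine in $x$* if every $F(\cdot,y)$ is affine, and similarly for $y$. It is *biaffine* if it is affine in both. Restrictions with $y$ fixed are called *rows*, and those with $x$ fixed are called *columns*.

**Definition 2.2** ([5, (2.3)–(2.4)]). Let $A\subseteq U$ and $B\subseteq V$. A point $(x^0,y^0)\in A\times B$ is a *parameterized weak $C$-saddle point* of $F$ on $A\times B$ if, for all $x\in A$ and $y\in B$,
$$F(x^0,y^0)-F(x,y^0)\notin\operatorname{int}C(x,y^0),\qquad F(x^0,y)-F(x^0,y^0)\notin\operatorname{int}C(x^0,y).$$

A biaffine function is convex-concave with respect to every $C$. Our problem is to determine what the existence of any other convex-concave function imposes on $C$.

## 3. Definitions and preliminary results

**Definition 3.1.** The *aperture* of a cone is the largest angle between two of its nonzero vectors. The cone $\{0\}$ has aperture $0$.

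If $C$ has closed graph and pointed values, as in [5], then on each compact set its apertures are bounded by some $\theta<\pi$. From now on we fix $\theta<\pi$, assume that all cones in $Z$ have aperture at most $\theta$, and put $m=1/\cos(\theta/2)$. The law of cosines gives
$$|z|+|z'|\le m|z+z'|\quad\text{whenever } z,z' \text{ lie in the same cone.}\tag{3.1}$$

**Definition 3.2.** Let $0<\delta\le1$. A family of cones $K(t)$ in a normed space makes a *$\delta$-turn* on a set $T$ if, for every vector $z$, there is $t\in T$ with $\operatorname{dist}(z,K(t))\ge\delta\|z\|$.

By compactness of the sphere, a family in $Z$ makes a $\delta$-turn for some $\delta$ exactly when its members have no common ray. A planar sector that makes a full revolution makes a $1$-turn.

A *gap* of $f$ at $x$ is a vector $\sum\alpha_if(x_i)-f(x)$, where $x=\sum\alpha_ix_i$ is a finite convex combination. For differentiable $f$ we write
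$$J(x,x')=f(x')-f(x)-f'(x)(x'-x).$$
The first lemma is the gradient inequality; compare [1] and the proof of [5, Theorem 4.2].

**Lemma 3.3.** *A differentiable function $f$ is convex with respect to $K$ if and only if $J(x,x')\in K(x)$ for all $x,x'\in U$. In this case, every gap of $f$ at $x$ belongs to $K(x)$.*

*Proof.* For small $t>0$, the point $x$ lies between $x-t(x'-x)$ and $x'$. Convexity gives
$$t^{-1}[f(x-t(x'-x))-f(x)]+f(x')-f(x)\in K(x),$$
and we let $t\to0$. The remaining assertions hold because a gap at $x$ equals $\sum\alpha_iJ(x,x_i)$. □

**Lemma 3.4.** *There are $c>0$ and a finite set $\Lambda$ of unit vectors, depending only on $d$ and $\theta$, such that for each cone $K$ some $\lambda\in\Lambda$ satisfies $\langle\lambda,z\rangle\ge c|z|$ for all $z\in K$.*

*Proof.* We may assume $K\ne\{0\}$. By Carathéodory's theorem and (3.1), every convex combination of unit vectors of $K$ has norm at least $m^{-d}$. Separation gives a unit vector $\lambda_0$ with $\langle\lambda_0,z\rangle\ge m^{-d}|z|$ on $K$. Take $c=m^{-d}/2$, and let $\Lambda$ be a $c$-net of the sphere. □

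For $0<u<1$, we norm the continuous functions $\varphi:[0,1]\to Z$ by
$$\|\varphi\|=\max_x\omega(x)|\varphi(x)|,\qquad \omega(x)=\begin{cases}(1-u)/(1-x),&x\le u,\\ u/x,&x\ge u.\end{cases}\tag{3.2}$$
Note that $(1-x)\omega(x)\le1-u$ and $x\omega(x)\le u$ on $[0,1]$.

The next lemma says that turning forces the distance from a function to its chord to decay toward the endpoints. The potential $W$ in its proof is a discrete form of the mean width, which was used in this way for steepest descent curves by P. Manselli and C. Pucci [9] and for self-contracted curves in [4].

**Lemma 3.5.** *There is $c_1=c_1(d,\theta)$ with the following property. Let $0<\varepsilon\le1/2$ and $N\ge c_1\delta^{-1}\log(1/\varepsilon)$. Let $0=u_0<\dots<u_{2N}=1$ and $u=u_N$. Suppose that $f$ is differentiable and convex with respect to $K$ on an open interval containing $[0,1]$, and that $K$ makes a $\delta$-turn on each $[u_{j-1},u_j]$. Put $G(x)=(1-x)f(0)+xf(1)-f(x)$. Then:*

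a) *$\omega(x)|G(x)|\le\varepsilon\|G\|$ on $[0,u_1]\cup[u_{2N-1},1]$;*

b) *if $\|G\|>0$, then $x\omega(x)\le\varepsilon u$ on $[0,u_1]$ and $(1-x)\omega(x)\le\varepsilon(1-u)$ on $[u_{2N-1},1]$.*

*Proof.* By symmetry it suffices to treat $[0,u_1]$. Put $H(t)=G(t)/(1-t)$. For $0\le s\le t<1$, the gap of $f$ at $t$ formed with the points $s$ and $1$ is $(1-t)(H(t)-H(s))$. Also,
$$G(t)=(1-t)J(t,0)+tJ(t,1),\qquad H'(t)=J(t,1)/(1-t)^2.$$
Lemma 3.3 and (3.1) therefore give
$$H(t)-H(s)\in K(t),\qquad H'(t)\in K(t),\qquad t(1-t)|H'(t)|\le m|H(t)|.\tag{3.3}$$

Define
$$M(t)=\max_{0\le s\le t}|H(s)|,\qquad W(t)=\sum_{\lambda\in\Lambda}\max_{0\le s\le t}\langle\lambda,H(s)\rangle.$$
Each term of $W$ is continuous and nondecreasing, and vanishes at $0$. For the vector $\lambda$ that Lemma 3.4 assigns to $K(t)$, the maximum is attained at $s=t$, by (3.3). Hence the lower right Dini derivative of $W$ at $t$ is at least $\langle\lambda,H'(t)\rangle\ge c|H'(t)|$. So $W-c\langle e,H\rangle$ is nondecreasing for every unit vector $e$, and
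$$W(t)-W(s)\ge c|H(t)-H(s)|\quad(s\le t),\qquad cM\le W\le|\Lambda|M.\tag{3.4}$$

Let $2\le j\le N$. Since $H(0)=0$, there is $s\le u_{j-1}$ such that $z=H(u_{j-1})-H(s)$ satisfies $|z|\ge M(u_{j-1})/2$. Choose $t\in[u_{j-1},u_j]$ with $\operatorname{dist}(z,K(t))\ge\delta|z|$. As $H(t)-H(s)\in K(t)$, we get $|H(t)-H(u_{j-1})|\ge\delta|z|$. By (3.4),
$$W(u_j)\ge\Big(1+\frac{c\delta}{2|\Lambda|}\Big)W(u_{j-1}).$$
Consequently, if $c_1$ is large enough,
$$M(u_1)\le\frac{|\Lambda|}{c}\Big(1+\frac{c\delta}{2|\Lambda|}\Big)^{1-N}M(u)\le\varepsilon^mM(u).\tag{3.5}$$
Since $\omega|G|=(1-u)|H|$ on $[0,u]$ and $m\ge1$, this proves a).

Now let $\|G\|>0$. By the last inequality of (3.3) and Gronwall's lemma, $H$ has no zero in $(0,1)$, and
$$M(u)\le r^{-m}M(u_1),\qquad r=\frac{u_1(1-u)}{(1-u_1)u}.$$
Comparison with (3.5) gives $r\le\varepsilon$, which is b). □

The following lemma shows that a family which turns often has no nonzero approximately affine selection.

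**Lemma 3.6.** *Let $V$ be an interval containing $v_0<\dots<v_{2N}$, where $N>24/\delta$. Let $\mathcal K(y)$, $y\in V$, be cones in a normed space $\mathcal E$, of any aperture, which make a $\delta$-turn on each $[v_{j-1},v_j]$. Suppose that $g:V\to\mathcal E$ satisfies*
$$\operatorname{dist}\big(\alpha g(y_0)+\beta g(y_1),\mathcal K(\alpha y_0+\beta y_1)\big)\le\frac{\delta}{12}\big(\alpha\|g(y_0)\|+\beta\|g(y_1)\|\big)\tag{3.6}$$
*for all $y_0,y_1\in V$ and $\alpha,\beta\ge0$ with $\alpha+\beta=1$. Then $g=0$.*

*Proof.* Call two points *distant* if the segment joining them contains $N$ of the given intervals. Let $y_0$ and $y_1$ be distant.

If $g(y_0)\ne0$ and $g(y_1)=0$, then by (3.6) one unit vector is within $\delta/12$ of $\mathcal K(y)$ for every $y\ne y_1$ on that segment. This contradicts the turning. So $g$ vanishes at both points or at neither.

In the latter case put $a_i=g(y_i)/\|g(y_i)\|$. We claim that $\|a_0+a_1\|<2/3$. Assume the contrary. For $w=(1-t)a_0+ta_1$ with $0\le t\le1/2$, we have
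$$\|w\|\ge1-2t,\qquad (1-t)(a_0+a_1)=w+(1-2t)a_1.$$
Hence $\|w\|\ge1/6$, and by symmetry this holds on all of $[a_0,a_1]$. As $y=\alpha y_0+\beta y_1$ moves from $y_0$ to $y_1$, the point
$$w(y)=\frac{\alpha g(y_0)+\beta g(y_1)}{\alpha\|g(y_0)\|+\beta\|g(y_1)\|}$$
moves monotonically along $[a_0,a_1]$. On one of the $N$ intervals it moves by at most $2/N$. If $w^*$ is one of its values there, then throughout that interval
$$\operatorname{dist}(w^*,\mathcal K(y))\le\delta/12+2/N<\delta/6\le\delta\|w^*\|.$$
This contradiction proves the claim.

The points $v_0,v_N,v_{2N}$ are pairwise distant. The identity
$$2a=(a+a')+(a+a'')-(a'+a'')$$
shows that three unit vectors cannot have all pairwise sums of norm less than $2/3$. Thus $g(v_0)=g(v_{2N})=0$. Every point of $V$ is distant from $v_0$ or from $v_{2N}$, so $g=0$. □

The last lemma is an elementary recession argument.

**Lemma 3.7.** *Let $f:X\to Z$ be differentiable, convex with respect to $K$, and not affine. Then $\liminf_n|f(n\xi)+f(-n\xi)|/n>0$ for some $\xi\in X$, and the cones $K(x)$ have a common unit vector.*

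*Proof.* Choose $\xi$ with $J(0,\xi)\ne0$ and put $g_n=f(n\xi)+f(-n\xi)$. For every $x$,
$$J(x,n\xi)+J(x,-n\xi)=g_n-2f(x)+2f'(x)x\in K(x).\tag{3.7}$$
Suppose that $g_n/n\to0$ along a subsequence. Along it, (3.7) with $x=0$ and (3.1) give $f(\pm n\xi)/n\to\pm f'(0)\xi$. Then
$$J(x,\pm n\xi)/n\to\pm(f'(0)\xi-f'(x)\xi)\in K(x).$$
Since $K(x)$ is pointed, $f'(x)\xi$ is constant. So $J(0,\xi)=0$, a contradiction.

Thus $\liminf|g_n|/n>0$. By (3.7), every cluster point of $g_n/|g_n|$ lies in all the cones. □

## 4. Main results

**Theorem 4.1.** *For every $d$ and $\theta<\pi$ there is $c_0=c_0(d,\theta)$ with the following property. Let $0<\delta\le1$ and $N\ge c_0\delta^{-1}\log(2/\delta)$. Let $U$ and $V$ be open intervals containing $u_0<\dots<u_{2N}$ and $v_0<\dots<v_{2N}$, respectively. Suppose that:*

i) *every $C(x,y)\subseteq\mathbb R^d$ is a cone of aperture at most $\theta$;*

ii) *for each $y\in V$, the family $C(\cdot,y)$ makes a $\delta$-turn on each $[u_{j-1},u_j]$;*

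iii) *for each $x\in U$, the family $C(x,\cdot)$ makes a $\delta$-turn on each $[v_{j-1},v_j]$.*

*Then every differentiable function $F:U\times V\to Z$ that is convex-concave with respect to $C$ is biaffine.*

*Proof.* Put $\varepsilon=\delta^2/(100m)$. Choose $c_0$ so large that Lemma 3.5 applies with this $\varepsilon$ and that $N>24/\delta$. The hypotheses are unchanged if we exchange the variables and replace $F$ by $-F$. So it suffices to prove that $F$ is affine in $x$.

We may move $u_0$ to the left and $u_{2N}$ to the right within $U$ without affecting ii). Hence it suffices to show that all rows are affine on $[u_0,u_{2N}]$, which we normalize to $[0,1]$. Put $u=u_N$ and
$$G_y(x)=(1-x)F(0,y)+xF(1,y)-F(x,y)\in C(x,y).$$
Assume that some $G_y$ is not identically zero. Then the inequalities of Lemma 3.5 b), which involve only the points $u_j$, hold. We shall apply Lemma 3.6 to $g(y)=G_y$, in the space $\mathcal E$ of continuous functions with the norm (3.2).

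*Step 1: the cones in $\mathcal E$.* Let
$$\mathcal K(y)=\{\varphi\in\mathcal E:\ \varphi(x)\in C(x,y)\text{ for all }x\in[0,1]\}.$$
Given $\varphi\in\mathcal E$, choose $x$ with $\omega(x)|\varphi(x)|=\|\varphi\|$ and apply iii) to the vector $\varphi(x)$. This shows that $\mathcal K$ makes a $\delta$-turn on each $[v_{j-1},v_j]$.

*Step 2: an identity.* Fix a convex combination $y=\alpha y_0+\beta y_1$ and put
$$\Gamma(x)=F(x,y)-\alpha F(x,y_0)-\beta F(x,y_1),\qquad E(x)=(1-x)\Gamma(0)+x\Gamma(1).$$
Concavity in the second argument gives $\Gamma(x)\in C(x,y)$. A direct computation gives
$$\alpha G_{y_0}+\beta G_{y_1}+E=G_y+\Gamma\in\mathcal K(y).\tag{4.1}$$
Write $T=\alpha\|G_{y_0}\|+\beta\|G_{y_1}\|$. By (3.1) and (4.1),
$$\|G_y\|\le m\|G_y+\Gamma\|\le m(T+\|E\|).\tag{4.2}$$

*Step 3: the term $E$ is small.* Put $A_0=(1-u)|\Gamma(0)|$ and $A_1=u|\Gamma(1)|$, so that $\|E\|\le A_0+A_1$. By ii), there is $x\in[0,u_1]$ with
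$$\operatorname{dist}(\Gamma(0),C(x,y))\ge\delta|\Gamma(0)|.$$
By (4.1), the cone $C(x,y)$ contains
$$\omega(x)\Gamma(x)=(1-u)\Gamma(0)+x\omega(x)\Gamma(1)+\omega(x)\big(\alpha G_{y_0}+\beta G_{y_1}-G_y\big)(x).$$
Apply Lemma 3.5 b) to the second term, and Lemma 3.5 a) to each of the three rows in the last term. We obtain
$$\delta A_0\le\varepsilon A_1+\varepsilon(T+\|G_y\|).$$
The interval $[u_{2N-1},1]$ gives the same inequality with $A_0$ and $A_1$ exchanged. Adding the two and using (4.2), we find
$$\|E\|\le\frac{2\varepsilon}{\delta-\varepsilon}(T+\|G_y\|)\le\frac{4\varepsilon m}{\delta}(2T+\|E\|)=\frac{\delta}{25}(2T+\|E\|).$$
Therefore $\|E\|\le\delta T/12$.

Together with (4.1), this is (3.6). Lemma 3.6 gives $G_y=0$ for every $y$, contrary to our assumption. □

For general $U$ and $V$, the theorem applies to the restriction of $F$ to any product of two open segments.

**Example 4.2.** Let $Z=\mathbb C$, $U=V=(0,\infty)$, $0<\theta<\pi$, and $S=\{z:|\arg z|\le\theta/2\}\cup\{0\}$. Put $p=\frac12+i\tau$. For sufficiently small $\tau>0$, the following hold.

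a) The function $-(1+y^2)x^p$ is convex-concave with respect to $x^{i\tau}S$. Hypothesis ii) holds for every $N$, with $\delta=1$. So turning in one parameter is possible without limit.

b) The function $-x^py^p$ is convex in each argument with respect to $(xy)^{i\tau}S$. Hypotheses i)–iii) hold for every $N$, with $\delta=1$. So Theorem 4.1 fails for separately convex functions.

c) The function $F(x,y)=(y+x/4)^p-(x+y/4)^p$ is convex-concave with respect to $(x+y)^{i\tau}S$. Every row and every column makes infinitely many $1$-turns. So the common intervals in ii) and iii) cannot be omitted.

To verify these statements, suppose that on a subinterval of $(0,\infty)$
$$f''(t)=t^{i\tau}\mu(t)(1+O(\tau)),\tag{4.3}$$
where $\mu(t)t^{3/2}$ lies between two positive absolute constants and the $O$-term is uniform. We have $J(s,s')=\int|s'-t|f''(t)\,dt$, with the integral taken over the segment between $s$ and $s'$. Over this segment, the ratio
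$$\frac{\int|s'-t|\,t^{-3/2}|\log(t/s)|\,dt}{\int|s'-t|\,t^{-3/2}\,dt}$$
is a continuous function of $s'/s$. It tends to $0$ at $1$, and to $2$ at $0$ and at $\infty$, so it is bounded. It follows that, uniformly in $s$ and $s'$,
$$s^{-i\tau}J(s,s')=(1+O(\tau))\int|s'-t|\mu(t)\,dt.$$
By Lemma 3.3, $f$ is convex with respect to $t^{i\tau}S$ for small $\tau$.

The function $-t^p$ has second derivative $|p|^2t^{i\tau}t^{-3/2}$. This proves b) and the convexity in a). The concavity in a) holds because $x^p\in x^{i\tau}S$. In c),
$$F_{xx}=|p|^2\big[(x+y/4)^{p-2}-\tfrac1{16}(y+x/4)^{p-2}\big].$$
With $t=x+y$, both bases lie in $[t/4,t]$, and the second term has at most half the modulus of the first. So (4.3) holds uniformly in $y$. Concavity in $y$ follows from $F(y,x)=-F(x,y)$.

We turn to functions defined on the whole space.

**Theorem 4.3.** *Let $C$ assign to each point of $X\times Y$ a cone in $\mathbb R^d$ of aperture at most $\theta<\pi/2$. The following are equivalent:*

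i) *some differentiable function $F:X\times Y\to Z$, affine in neither argument, is convex-concave with respect to $C$;*

ii) *the cones $C(x,y)$, $(x,y)\in X\times Y$, have a common nonzero vector.*

*Proof.* If $e$ is a common nonzero vector, take $F(x,y)=(\ell(x)^2-\ell'(y)^2)e$, where $\ell$ and $\ell'$ are nonzero continuous linear functionals.

Conversely, assume i). Put
$$\kappa=\cos\theta>0,\qquad R(y)=\bigcap_xC(x,y),\qquad R=\bigcup_yR(y).$$
For a unit vector $s$, let $K_s=\{z:\langle s,z\rangle\ge\kappa|z|\}$. We use the following observation.

(O) If all gaps of $-a:Y\to Z$ lie in $K_s$, then $\langle s,a\rangle$ is concave. If, in addition, $\langle s,a\rangle$ is affine, then all the gaps vanish and $a$ is affine.

For each $x$ there is a unit vector $s(x)$ such that
$$K_{s(x)}\ \text{ contains }R\text{ and all gaps of }-F(x,\cdot).\tag{4.4}$$
Indeed, if $F(x,\cdot)$ is not affine, Lemma 3.7 gives a unit vector $s(x)\in\bigcap_yC(x,y)$. Then $R(y)\subseteq C(x,y)\subseteq K_{s(x)}$ for all $y$. If $F(x,\cdot)$ is affine, its gaps vanish, and we take the vector already chosen for some nonaffine column.

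Translate so that $F(\cdot,0)$ is not affine, and let $\xi$ be given by Lemma 3.7 for this row. Write $F_n^\pm(y)=F(\pm n\xi,y)$. Lemma 3.3 gives
$$F_n^\pm(y)-F(x,y)-\nabla_xF(x,y)(\pm n\xi-x)\in C(x,y),\quad\text{for all }x,y.\tag{4.5}$$
All limits in $n$ are taken along a fixed free ultrafilter on $\mathbb N$. Put $s^\pm=\lim s(\pm n\xi)$. By (4.4), $R\subseteq K_{s^\pm}$. In each of the two cases below we construct a nonzero constant function $a$ with $a(y)\in R(y)$ for all $y$. This will prove ii).

*Case 1: $\lim|F_n^+(y_0)|/n=\infty$ for some $y_0$, or the same holds for $F_n^-$.* We may assume the first. Fix $y$, put $y'=2y_0-y$, and let $M_n$ be the largest of $|F_n^+(y_0)|$, $|F_n^+(y)|$, $|F_n^+(y')|$. Let $b_0,b,b'$ be the limits of $F_n^+/M_n$ at $y_0,y,y'$.

Since $M_n/n\to\infty$, (4.5) shows that these vectors lie in $R(y_0)$, $R(y)$, $R(y')$, respectively. By (4.4), $2b_0-b-b'\in K_{s^+}$. Hence
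$$\kappa(|b|+|b'|)\le\langle s^+,b+b'\rangle\le2|b_0|.$$
One of the three vectors has norm $1$, so $b_0\ne0$. Therefore
$$a(y)=\lim F_n^+(y)/|F_n^+(y_0)|$$
exists for every $y$, belongs to $R(y)$, and has norm at most $2/\kappa$. Also $|a(y_0)|=1$.

By (4.4), the gaps of $-a$ lie in $K_{s^+}$. The concave function $\langle s^+,a\rangle$ is bounded on $Y$, so it is constant. By (O), $a$ is affine. Being bounded, $a$ is constant.

*Case 2: the limits $a^\pm(y)=\lim F_n^\pm(y)/n$ exist in $Z$ for all $y$.* This is the only other possibility. Put $a=a^++a^-$. Adding the two inclusions (4.5) gives $a(y)\in R(y)$, and $a(0)\ne0$ by the choice of $\xi$. For $\eta\in Y$ define
$$P^\pm(\eta)=2a^\pm(0)-a^\pm(\eta)-a^\pm(-\eta),$$
so that
$$a(\eta)+a(-\eta)+P^+(\eta)+P^-(\eta)=2a(0).\tag{4.6}$$
The vector $P^\pm(\eta)$ is a limit of vectors from the cones $C(\pm n\xi,0)$, each of which contains $a(0)$. Hence
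$$\langle a(0),P^\pm(\eta)\rangle\ge\kappa|a(0)|\,|P^\pm(\eta)|.\tag{4.7}$$
Next apply Lemma 3.3 to the combination $y=\frac12(2y)+\frac14\eta+\frac14(-\eta)$ in the columns $\pm n\xi$. Since $a(y)\in C(\pm n\xi,y)$, we obtain in the limit
$$\big\langle a(y),\,P^\pm(\eta)+4a^\pm(y)-2a^\pm(2y)-2a^\pm(0)\big\rangle\ge0.\tag{4.8}$$

We claim that $P^+$ and $P^-$ are bounded. Otherwise, choose $\eta_k$ such that
$$T_k=|P^+(\eta_k)|+|P^-(\eta_k)|\to\infty,\qquad (P^+(\eta_k)+P^-(\eta_k))/T_k\to q.$$
By (4.7), $q\ne0$. By (4.8), $\langle a(y),q\rangle\ge0$ for every $y$. Take the inner product of (4.6), at $\eta=\eta_k$, with $q/T_k$ and let $k\to\infty$. We get $|q|^2\le0$, a contradiction.

By (4.4), the gaps of $-a^\pm$ lie in $K_{s^\pm}$. So $\langle s^\pm,a^\pm\rangle$ is concave and $\langle s^\pm,P^\pm\rangle$ is convex. The latter is bounded and vanishes at $0$, hence it vanishes identically. Thus
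$$\langle s^\pm,a^\pm(\eta)\rangle=2\langle s^\pm,a^\pm(0)\rangle-\langle s^\pm,a^\pm(-\eta)\rangle$$
is convex in $\eta$ as well as concave. By (O), $a^+$ and $a^-$ are affine. So $a$ is an affine map of $Y$ into the pointed cone $K_{s^+}$, and therefore it is constant. □

**Example 4.4.** Let $X=Y=\mathbb R$ and $Z=\mathbb R^3$.

a) The function
$$F(x,y)=x^2(1,y,0)-y^2(1,0,x)$$
is affine in neither argument. It is convex-concave with respect to the cone generated by $(1,y,0)$ and $(1,0,x)$. The inner product of these generators is $1$, so every cone has aperture less than $\pi/2$. Nevertheless $C(0,0)\cap C(1,1)=\{0\}$. Thus Theorem 4.3 fails for $\theta=\pi/2$, even when each individual cone is acute.

b) For $\sigma>0$, the function
$$F(x,y)=\big((1+x^2)(1+y^2),\ \sigma x^2y,\ \sigma xy^2\big)$$
is convex in each argument with respect to the cone generated by $(1+y^2,\sigma y,0)$ and $(1+x^2,0,\sigma x)$. The apertures are at most $\sigma$, and again $C(0,0)\cap C(1,1)=\{0\}$. Thus the separately convex analogue of Theorem 4.3 fails for every $\theta>0$.

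In both examples the cones can be made solid by replacing each generator with a ball whose radius is a small positive continuous function of $(x,y)$.

We now obtain saddle points without assuming any relation between the cones at different points.

**Theorem 4.5.** *Let $F:X\times Y\to\mathbb R^d$ be a function and $C$ be a cone-valued map on $X\times Y$ such that:*

i) *all the cones have aperture at most $\theta<\pi/2$;*

ii) *$F$ is differentiable and convex-concave with respect to $C$ on $X\times Y$;*

iii) *$F$ is affine in neither argument.*

*Then $F$ has a parameterized weak $C$-saddle point on $A\times B$, for all nonempty compact convex sets $A\subseteq X$ and $B\subseteq Y$. The point can be chosen so that Definition 2.2 holds with $C(\cdot,\cdot)\setminus\{0\}$ in place of $\operatorname{int}C(\cdot,\cdot)$.*

*Proof.* Theorem 4.3 gives a common unit vector $e$. By i), $\langle e,z\rangle>0$ for every nonzero vector $z$ of every $C(x,y)$. Hence the real function $\langle e,F\rangle$ is convex in $x$, concave in $y$, and separately continuous. By Sion's theorem [11], such a function has a saddle point $(x^0,y^0)$ on $A\times B$.

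For $x\in A$ and $y\in B$, the vectors $F(x^0,y^0)-F(x,y^0)$ and $F(x^0,y)-F(x^0,y^0)$ have nonpositive inner product with $e$. So neither is a nonzero vector of any of the cones. Finally, a pointed cone does not contain $0$ in its interior. □

**Example 4.6.** Let $X=Y=\mathbb R$, $Z=\mathbb R^2$ and $A=[-1,1]$. In both parts, the cones are solid and vary continuously.

a) *Hypothesis iii) cannot be dropped, however narrow the cones are.* Let $0<\theta<\pi/2$ and $F(x,y)=(1+x^2)(1,y)$. Let $C(x,y)$ be the sector of aperture $\theta$ bisected by $(1,y)$. Then $F$ is convex-concave with respect to $C$.

Take $B=[-b,b]$ with $b>\cot(\theta/2)$, so that $(0,\pm1)\in\operatorname{int}C(x,\pm b)$. For any $(x^0,y^0)\in A\times B$, choose $y\in\{-b,b\}$ different from $y^0$. Then
$$F(x^0,y)-F(x^0,y^0)=(1+(x^0)^2)(0,y-y^0)\in\operatorname{int}C(x^0,y).$$
So there is no parameterized weak $C$-saddle point.

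These data satisfy all the hypotheses of [5, Theorem 4.6]. In particular, $C$ does not depend on $x$, and the coercivity condition is vacuous because $A$ is compact. That theorem therefore needs an additional hypothesis.

b) *Theorem 4.5 fails for every $\theta\in(\pi/2,\pi)$.* Let $F(x,y)=(x^2-y^2,-bx)$. Let $C(x,y)$ be the sector of aperture $\theta$ whose bisector has polar angle $\frac\theta2\sin\frac{\pi x}2$. Every sector contains $(1,0)$, so ii) and iii) hold. Moreover, $(0,\pm1)\in\operatorname{int}C(\pm1,y)$.

For $x^0\in A$, choose $x\in\{-1,1\}$ different from $x^0$. If $b$ is large enough, independently of $x^0$, then
$$F(x^0,y)-F(x,y)=(x-x^0)(-x-x^0,\,b)\in\operatorname{int}C(x,y)$$
for every $y$. So there is no parameterized weak $C$-saddle point on $A\times B$ for any $B$.

We have not determined the least admissible $N$ in Theorem 4.1, nor whether Theorem 4.5 remains true at $\theta=\pi/2$ for continuously moving cones.
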